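\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pd}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\pro}{\noindent{\bf Proof. \hspace{2mm}}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{{\Large The Osgood Condition and the Solvability of Elliptic Equations with Degenerate Oblique Venttsel Boundary Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the state equation of a boundary control problem for a uniformly elliptic operator in a bounded smooth domain of $\RR^n$. The boundary condition is a strictly oblique Venttsel condition whose surface diffusion matrix $\alpha$ may degenerate arbitrarily. All coefficients are continuous, and solutions are continuous viscosity solutions. If $\alpha$ has a concave modulus of continuity satisfying the Osgood condition, then a solution exists and the boundary condition is realized by a Feller semigroup. For $n\ge4$ and any other concave modulus, both conclusions fail for some $\alpha$, even for the Laplacian. If $\alpha$ is $C^1$ and the other data are H\"older continuous, the solution is unique, its gradient is H\"older continuous, and necessary optimality conditions follow for convex control sets. For $n=2,3$ uniqueness can fail when $\alpha$ is H\"older continuous with any given exponent less than one.
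\end{abstract}

\section{Introduction}

In this paper we ask which Venttsel boundary conditions give a solvable elliptic problem, so that they can govern the state of a control problem. Let us begin with the setting.

Let $\Omega\subset\RR^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and inward unit normal $\nu$. Given a control $u$ on $\Gamma$, the state $y=y_u$ is to satisfy
\begin{equation}\label{state}
\lambda y-\cL y=f\quad\mbox{in }\Omega,\qquad\qquad \cB y=\varphi(\cdot,y,u)\quad\mbox{on }\Gamma,
\end{equation}
where $\lambda>0$,
\[ \cL=a^{ij}D_{ij}+b^iD_i,\qquad \cB=\alpha^{ij}\partial_{ij}+\beta^iD_i, \]
and $\partial_{ij}$ are second order tangential derivatives. Throughout, the coefficients are continuous, $\cL$ is uniformly elliptic, $\beta\cdot\nu>0$, and $\varphi$ is smooth and nondecreasing in $y$. The surface diffusion matrix $\alpha$ is only required to be nonnegative. Solutions are continuous viscosity solutions, as defined in Section 2. For $C^1$ functions $f_i,g_i$ put
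\[ J_i(u)=\int_\Omega f_i(x,y_u)\,dx+\int_\Gamma g_i(s,y_u,u)\,ds,\qquad i=0,1. \]
With $U$ a set of allowable controls, the control problem is
\begin{equation}\label{prob}
\left\{\begin{array}{l}\mbox{Minimize }\;J_0(u)\\ u\in U\\ J_1(u)=0.\end{array}\right.
\end{equation}

Luo \cite{luo} studied necessary conditions for (\ref{prob}) when $\cL=\Delta$ and $\cB=\Delta_\Gamma+\partial_\nu$. One motivation is the theorem of Venttsel \cite{ven} that, nonlocal terms apart, the boundary condition of a diffusion process must have the form
\begin{equation}\label{vent}
\cB y=\kappa y+\sigma\cL y,\qquad \alpha\ge0,\quad\kappa\ge0,\quad\sigma\ge0.
\end{equation}
That theorem does not make $\alpha$ positive definite, and it does not say which conditions of this form come from a process. The latter question concerns the solvability of (\ref{state}) in $C(\overline\Omega)$, and it precedes any question about (\ref{prob}).

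For positive definite $\alpha$ the problem is well understood; see \cite{bcp,lt} for H\"older coefficients and \cite{apns} for VMO coefficients. For degenerate $\alpha$ the results known to us are of two kinds. Those of the first kind need regular coefficients. They include the classical solvability theories in \cite{taira,lt}, the construction of the process by Watanabe \cite{wat}, and the comparison principle of Barles and Chasseigne \cite{bc}. The last two apply when $\alpha$ has a Lipschitz square root, which is guaranteed by $\alpha\in C^{1,1}$ but not by $\alpha\in C^1$. Those of the second kind are estimates of Krylov--Safonov type for a film whose thickness may vanish, the tangential eigenvalues of $\alpha$ remaining comparable; see \cite{luo93} and the survey \cite{an}. Nonexistence of Feller semigroups is known for some nonlocal, nontransversal conditions \cite{gur}.

We show that for general $\alpha\ge0$ with a concave modulus of continuity $\omega$ the relevant hypothesis is the Osgood condition
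\begin{equation}\label{osgood}
\int_0^1\frac{dr}{\omega(r)}=\infty .
\end{equation}
It is imposed on $\alpha$ itself, not on its square root. Our results are the following.
\begin{enumerate}
\item Under (\ref{osgood}), problem (\ref{state}) has a solution for all continuous $f$ and $u$, and (\ref{vent}), with smooth $\kappa$ and $\sigma$, is realized by a Feller semigroup. The underlying estimate does not depend on the continuity of $a$, $b$ or $\beta$.
\item If $n\ge4$ and (\ref{osgood}) fails, both assertions are false for some $\alpha$ with modulus $\omega$ which is smooth and positive definite except at one point.
\item If $\alpha\in C^1$ and $a,b,\beta,f,u\in C^\delta$, $0<\delta<1$, the solution is unique and lies in $C^{1,\delta}(\overline\Omega)$. This gives necessary conditions for (\ref{prob}) when $U\subset C^\delta(\Gamma)$ is convex. For $n=2,3$ and any $\theta<1$, uniqueness in the ball fails for some $\alpha\in C^\theta$.
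\end{enumerate}

In Section 2 we estimate the modulus of continuity of the state. Section 3 treats $\alpha\in C^1$, and Section 4 contains the counterexamples. In Section 5 we state and prove the main theorem and return to the control problem. Section 6 comments on what remains open.

\section{State Equation}

Put $P=I-\nu\otimes\nu$, $\partial_i=P^{ik}D_k$ and $\partial_{ij}=\partial_i\partial_j$. For a tangent vector $\xi$, the quantity $\xi^i\xi^j\partial_{ij}y$ is the second derivative of $y$ along the geodesic of $\Gamma$ with velocity $\xi$. We write $d(x)=\dist(x,\Gamma)$ and $A:M=A^{ij}M_{ij}$. The supremum norm is $|\cdot|_0$ and the $C^{k,\delta}$ norm is $|\cdot|_{k,\delta}$. We always assume:
\begin{enumerate}
\item The coefficients are continuous, $a$ and $\alpha$ are symmetric, and
\begin{equation}\label{ass}
\Lambda^{-1}I\le a\le\Lambda I,\quad |b|,|\beta|\le\Lambda,\quad \beta\cdot\nu\ge\Lambda^{-1},\quad 0\le\alpha\le\Lambda P
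\end{equation}
for some constant $\Lambda$.
\item The function $\varphi:\Gamma\times\RR\times\RR\to\RR$ is smooth and $\partial\varphi/\partial y\ge0$.
\end{enumerate}
Positive definiteness of $\alpha$ refers to tangent vectors. In a chart which maps $\Omega$ locally to $\{x_n>0\}$, the operator $\cB$ becomes $\sum_{i,j<n}\tilde\alpha^{ij}D_{ij}+\tilde\beta\cdot D$ with $\tilde\alpha\ge0$ and $\tilde\beta^n>0$. The new coefficients are linear combinations of the old ones with smooth factors, and we shall omit the tildes.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. We write $\alpha\in C^\omega$ if, after increasing $\Lambda$ if necessary,
\begin{equation}\label{mod}
\|\alpha(x)-\alpha(x')\|\le\Lambda\,\omega(|x-x'|),\qquad x,x'\in\Gamma .
\end{equation}

Let $f$ and $u$ be continuous. A \emph{solution} of (\ref{state}) is a function $y\in C(\overline\Omega)$ with the following property. If $\psi\in C^2(\overline\Omega)$ and $y-\psi$ has a local maximum at $x_0$, then at $x_0$
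\[ \lambda y-\cL\psi\le f,\qquad\mbox{or}\qquad x_0\in\Gamma\ \mbox{ and }\ \cB\psi\ge\varphi(\cdot,y,u). \]
At a local minimum the same holds with both inequalities reversed. This is the usual viscosity notion \cite{cil}. It includes classical solutions, and it is preserved when the solutions, coefficients and data converge uniformly.

\begin{lemma}\label{comp}
Let $y$ be a solution of (\ref{state}), $z\in C^2(\overline\Omega)$ and $\eps\ge0$. If
\[ \lambda z-\cL z\ge f-\eps\qquad\mbox{and}\qquad \cB z\le\varphi(\cdot,z,u)+\eps, \]
then $y\le z+C\eps$, where $C=C(\Omega,\Lambda,\lambda)$. The symmetric lower bound also holds.
\end{lemma}

\pro Take a smooth function equal to $-\Lambda d$ near $\Gamma$ and add a large constant. This gives $\psi_0\ge0$ with $\lambda\psi_0-\cL\psi_0\ge1$ and $\cB\psi_0\le-1$. Let $\psi=z+\eps'\psi_0$ with $\eps'>\eps$. At a positive maximum of $y-\psi$ we would have $\lambda y-\cL\psi>f$ and, on $\Gamma$, $\cB\psi<\varphi(\cdot,z,u)\le\varphi(\cdot,y,u)$. Hence $y\le\psi$. \fin

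Our starting point is the nondegenerate theory.

\begin{theorem}\label{nondeg}
Let $0<\delta<1$. If the coefficients, $f$ and $u$ are of class $C^\delta$ and $\alpha$ is positive definite, then (\ref{state}) has a unique solution, and it lies in $C^{2,\delta}(\overline\Omega)$.
\end{theorem}

For the linear condition $\cB y=cy+g$ with $c,g\in C^\delta$ and $c\ge0$, this is the Schauder theory of \cite{lt}. The semilinear case follows from the Leray--Schauder theorem as in \cite{luo}, the bound on $|y|_0$ being supplied by Lemma \ref{comp}.

To pass to degenerate $\alpha$ we need an estimate independent of its ellipticity. We first construct a barrier. Fix $d_0\in(0,\frac12)$ so small that in $\Omega_0=\{x\in\overline\Omega:d\le d_0\}$ the function $d$ is smooth and $d_0|\cL d|\le1/(8\Lambda)$. It depends only on $\Omega$ and $\Lambda$.

\begin{lemma}\label{barrier}
Let $x_0\in\Gamma$, $0<r\le d_0/16$ and $z=(x-x_0)/r$. Let $g\in C^2(\RR^n)$ satisfy $g\ge-2$ and $|D^kg(z)|\le C_1(1+|z|)^{1/2-k}$ for $k=0,1,2$. Put
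\[ W=g(z)+C_2\big((1+d/r)^{1/2}-1\big), \]
with $C_2=C_2(\Omega,\Lambda,C_1)$ large. Suppose that $y\in C^2(\overline\Omega)$, that $|y|,|\cL y|\le K$, and that $y-y(x_0)\le Mg(z)$ on $\Gamma$ for some $M\ge2Kr^{1/2}$. Then $Z=y(x_0)+MW-y$ satisfies $Z\ge0$ and $\cL Z\le0$ in $\Omega_0$.
\end{lemma}

\pro Since $d\le r|z|\le\operatorname{diam}\Omega$, we have $|\cL[g(z)]|\le Cr^{-1/2}(r+d)^{-3/2}$. Also
\[ \cL(1+d/r)^{1/2}=r^{-1/2}(r+d)^{-3/2}\Big(-\tfrac14a^{ij}D_id\,D_jd+\tfrac12(r+d)\cL d\Big), \]
and the last factor is at most $-1/(8\Lambda)$. For large $C_2$ we therefore have $\cL W\le-r^{-1/2}$ in $\Omega_0$ and $W\ge r^{-1/2}$ where $d=d_0$. Thus $\cL Z\le0$ in $\Omega_0$ and $Z\ge0$ on $\partial\Omega_0$, and the maximum principle applies. \fin

The next proof doubles the variables, as in Ishii and Lions \cite{il}. That a nonlocal term can dominate a degenerate second order term in such an argument is familiar from \cite{bci}. Here the gain comes from the weak Harnack inequality in $\Omega$. The essential point is that this gain is independent of the exponent $\gamma$ below, while every loss is proportional to $\gamma$.

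\begin{theorem}\label{apriori}
Assume (\ref{ass}) and (\ref{mod}). There are $C,\gamma>0$, depending only on $\Omega$, $\Lambda$ and $\omega$, such that for all $y\in C^2(\overline\Omega)$ and $0<|x-x'|\le1$,
\begin{equation}\label{est}
|y(x)-y(x')|\le C\big(|y|_0+|\cL y|_0+|\cB y|_0\big)\exp\Big(-\gamma\int_{|x-x'|}^1\frac{ds}{\omega(s)}\Big).
\end{equation}
\end{theorem}

\pro Replacing $\omega(r)$ by $\omega(r)+r$, which is comparable to it on $[0,1]$, we may assume $\omega'\ge1$. For $0<\gamma\le1/8$ and $r>0$ let $\Psi(r)=\exp(-\gamma\int_r^1ds/\omega)$. Then $\Psi'=\gamma\Psi/\omega$ and $(\log\Psi')'=(\gamma-\omega')/\omega\le0$ almost everywhere. So $\Psi$ is concave, and
\begin{equation}\label{psi}
\Psi(tr)\le t^\gamma\Psi(r)\quad(t\ge1),\qquad \Psi(r)\ge r^{1/2}\quad(r\le1).
\end{equation}
Put $K=|y|_0+|\cL y|_0+|\cB y|_0$ and
\[ N=\sup_{x\ne x'\in\Gamma}\frac{y(x)-y(x')}{\Psi(|x-x'|)} . \]
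We first show that $N\le CK$ for a suitable $\gamma$. The quotient tends to zero on the diagonal, so if $N>0$ it is attained at points $x_1\ne x_2$. Let
\[ r=|x_1-x_2|,\qquad H=y(x_1)-y(x_2)=N\Psi(r). \]
Fix a small $r_0=r_0(\Omega,\Lambda)\le d_0/16$. If $r>r_0$ or $\gamma H<2Kr^{1/2}$, the bound on $N$ follows from (\ref{psi}). We exclude these cases. Until $\gamma$ is chosen, all constants are independent of it.

\emph{The second order terms.} By concavity of $\Psi$, the function $y(x)-y(x')-N\Psi'(r)|x-x'|$ on $\Gamma\times\Gamma$ has a maximum at $(x_1,x_2)$. Moving the two points along geodesics with velocities $\xi_1,\xi_2$ gives
\[ \xi_1^i\xi_1^j\partial_{ij}y(x_1)-\xi_2^i\xi_2^j\partial_{ij}y(x_2)\le\frac{\gamma H}{\omega(r)}\Big(\frac{|\xi_1-\xi_2|^2}{r}+C|\xi_1|^2+C|\xi_2|^2\Big). \]
Take for $\xi_1,\xi_2$ corresponding columns of $\alpha(x_1)^{1/2}$ and $\alpha(x_2)^{1/2}$, and sum. Since $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|$ for nonnegative matrices, (\ref{mod}) yields
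\begin{equation}\label{second}
\alpha^{ij}\partial_{ij}y(x_1)-\alpha^{ij}\partial_{ij}y(x_2)\le C\gamma H/r .
\end{equation}

\emph{The first order terms.} Let $e=(x_1-x_2)/r$, $z=(x-x_1)/r$ and $\theta=r/\omega(r)\le1$. For $x\in\Gamma$ we have $y(x)-y(x_1)\le N\Psi(r|e+z|)-N\Psi(r)$. By concavity this is at most $\gamma H\theta(e\cdot z+|z|^2/2)$. By (\ref{psi}) it is also at most $H((1+|z|)^\gamma-1)\le2\gamma H|z|^{1/2}$. Hence it is at most $\gamma Hg(z)$, where
\[ g(z)=\theta\,(e\cdot z)\,\eta(z)+C_0\big((1+|z|^2)^{1/4}-1\big). \]
Here $0\le\eta\le1$ is a cutoff function equal to $1$ on $B_1$ and supported in $B_2$, and $C_0$ is an absolute constant. Lemma \ref{barrier} applies with $M=\gamma H$. It applies in the same way to $-y$ at $x_2$. We obtain two nonnegative supersolutions in $\Omega_0$,
\[ Z_1=y(x_1)-y+\gamma HW_1,\qquad Z_2=y-y(x_2)+\gamma HW_2, \]
with $Z_i(x_i)=0$, $W_i\ge-2$ and $|DW_i(x_i)|\le C/r$. In particular
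\[ Z_1+Z_2\ge(1-4\gamma)H\ge H/2 . \]

Let $p_i=x_i+8r\nu(x_i)$. For small $r_0$ the balls $B_{8r}(p_i)$ lie in $\Omega_0$ and $|p_1-p_2|\le2r$. For one index $i$ we have $Z_i\ge H/4$ on at least half of $B_{3r}(p_1)$. The weak Harnack inequality of Krylov and Safonov \cite[Theorem 9.22]{gt} gives $Z_i\ge cH$ on that ball, and hence on $B_r(p_i)$. In the annulus $r<|x-p_i|<8r$ we compare $Z_i$ with $cH(r^k|x-p_i|^{-k}-8^{-k})$, which is a subsolution for large $k=k(n,\Lambda)$. It follows that $\partial_\nu Z_i(x_i)\ge c'H/r$. Each of $DZ_1(x_1)$ and $DZ_2(x_2)$ is a nonnegative multiple of the normal. Therefore
\begin{equation}\label{first}
\beta\cdot Dy(x_1)-\beta\cdot Dy(x_2)\le(C\gamma-c'/\Lambda)H/r .
\end{equation}
Adding (\ref{second}) and (\ref{first}) gives $-2K\le(C\gamma-c'/\Lambda)H/r$. For small $\gamma$ we conclude that $N\le H/r\le CK$.

\emph{Points of $\Omega$.} Apply Lemma \ref{barrier} to $\pm y$, with $g=(1+|z|^2)^{1/4}$ and $M=CK\Psi(r)$. This is allowed by (\ref{psi}) and the bound on $N$. It shows that the oscillation of $y$ on $\overline\Omega\cap B_r(x_0)$ is at most $CK\Psi(r)$ for $x_0\in\Gamma$ and $r\le d_0/16$. For larger $r$ this bound is trivial. So (\ref{est}) holds when $|x-x'|\ge d(x)$. If $|x-x'|<d=d(x)$, we use the interior H\"older estimate \cite[Corollary 9.24]{gt}, having taken $\gamma$ below its exponent. With (\ref{psi}) it gives
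\[ |y(x)-y(x')|\le C\big(|x-x'|/d\big)^\gamma K\Psi(d)\le CK\Psi(|x-x'|). \]
This completes the proof. \fin

\section{Differentiability}

In this section $0<\delta<1$ and we assume in addition that
\begin{equation}\label{c1}
\alpha\in C^1(\Gamma),\qquad a,b,f\in C^\delta(\overline\Omega),\qquad\beta\in C^\delta(\Gamma).
\end{equation}
We show that the state is differentiable, first in $x$ and then in $u$. We shall use the estimate
\begin{equation}\label{dir}
|y|_{1,\delta;\Omega}\le C\big(|\cL y|_0+|y|_{1,\delta;\Gamma}\big)
\end{equation}
for the Dirichlet problem. It follows from \cite{gh} when $\cL y=0$, and from the $W^{2,p}$ theory \cite[Chapter 9]{gt} when $y|_\Gamma=0$. The next proof combines a scaling argument in the manner of \cite{simon} with a maximum principle at a single frequency, a device also used in \cite{wz}.

\begin{theorem}\label{schauder}
Assume (\ref{ass}) and (\ref{c1}), and let $\cB_\eps=\cB+\eps\Delta_\Gamma$. There is a constant $C$ such that for all $0\le\eps\le1$ and $y\in C^{2,\delta}(\overline\Omega)$,
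\[ |y|_{1,\delta;\Omega}\le C\big(|y|_0+|\cL y|_0+|\cB_\eps y|_{0,\delta;\Gamma}\big). \]
\end{theorem}

\pro Balls in $\RR^{n-1}$ are denoted by $B'_r$, and convolutions are taken in $\RR^{n-1}$. Fix an even $\rho\in C_0^\infty(B_1')$ with integral one. Put $\rho_r=r^{1-n}\rho(\cdot/r)$, $k_r=\rho_r-\rho_{2r}$ and $k=k_1$. Convolution with $k_r$ annihilates affine functions. Take finitely many boundary charts, with flat part $B_4'$, such that the balls $B_1'$ cover $\Gamma$. Take $\eta\in C_0^\infty(B_3')$ with $0\le\eta\le1$ and $\eta=1$ on $B_2'$. Define
\[ S(y)=\max\ \eta(x)\,r^{-1-\delta}|k_r*y(x)|, \]
the maximum being over all charts, all $x\in B_3'$ and $0<r\le1/4$. It is attained because $k_r*y=O(r^2)$. On $B_1'$ we have the telescoping identity
\[ y=\rho_{1/2}*\rho_{1/2}*y+\sum_{r=1/4,\,1/8,\ldots}(\rho_r+\rho_{2r})*k_r*y . \]
The derivatives of order $l\le2$ of the general term are bounded by $CS(y)r^{1+\delta-l}$. Hence $|y|_{1,\delta;\Gamma}\le C(S(y)+|y|_0)$, and by (\ref{dir}) it suffices to estimate $S(y)$.

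If this is impossible, there are $y_j$ and $\eps_j$ with
\[ S(y_j)=1,\qquad |y_j|_0+|\cL y_j|_0+|\cB_{\eps_j}y_j|_{0,\delta}\to0 . \]
Then $|y_j|_{1,\delta;\Omega}\le C$, and so $|Dy_j|_0\to0$. Let $S(y_j)$ be attained at $(x_j,r_j)$. Since $|y_j|_0\to0$ we have $r_j\to0$. Passing to a subsequence, we may assume that the chart is fixed, that $x_j\to x_*$, and that $\eps_j$ converges. The coefficients $\alpha_j,\beta_j$ of $\cB_{\eps_j}$ in the chart then converge to limits $\alpha_*,\beta_*$, in $C^1$ and $C^\delta$ respectively.

The functions $F_j=r_j^{-1-\delta}k_{r_j}*y_j$ are uniformly bounded. After a change of sign, $\eta F_j\le1$ with equality at $x_j$. So $\eta(x_j)\ge c>0$, and $1/\eta$ touches $F_j$ from above at $x_j$. Consequently
\begin{equation}\label{touch}
\alpha_j(x_j):D^2F_j(x_j)\le C .
\end{equation}
A subsequence of
\[ Y_j(z)=r_j^{-1-\delta}\big(y_j(x_j+r_jz)-y_j(x_j)-r_jDy_j(x_j)\cdot z\big) \]
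converges in $C^1_{\rm loc}(\{z_n\ge0\})$ to a function $Y$ whose gradient has a finite global $C^\delta$ seminorm. It satisfies $a(x_*):D^2Y=0$ for $z_n>0$, in the viscosity sense and hence classically. On $z_n=0$ we have, locally uniformly,
\begin{equation}\label{scaled}
r_j^{-1}\alpha_j(x_j+r_jz):D^2Y_j+\beta_j(x_j+r_jz)\cdot DY_j=c_j+o(1),
\end{equation}
where $c_j=r_j^{-\delta}(\cB_{\eps_j}y_j-\beta_j\cdot Dy_j)(x_j)=o(r_j^{-\delta})$.

Put $A=\alpha_*(x_*)$ and let $\Pi$ be the orthogonal projection of $\RR^{n-1}$ onto $\ker A$. Multiplying (\ref{scaled}) by $r_j$ and passing to the limit gives $A:D^2Y=0$ in distributions on $\RR^{n-1}$. Any mollified tangential derivative of $Y$ thus solves an elliptic equation with constant coefficients on each translate of the range of $A$. It grows sublinearly, so it is constant on each translate. This means that $D^2Y=\Pi\,D^2Y\,\Pi$ on $\RR^{n-1}$.

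On the other hand, for $\xi\in\ker A$ the nonnegative $C^1$ function $\xi\cdot\alpha_*\xi$ vanishes at $x_*$, and so does its gradient. The matrices
\[ E_j(z)=r_j^{-1}\big(\alpha_j(x_j+r_jz)-\alpha_j(x_j)\big) \]
therefore converge in $C^1_{\rm loc}$ to a matrix $E=z\cdot D\alpha_*(x_*)$ with $\Pi E\Pi=0$. It follows that $E_j:D^2Y_j\to E:D^2Y=0$ in distributions.

Now convolve (\ref{scaled}) with $k$ and evaluate at $z=0$. The constant $c_j$ disappears. Since $k*Y_j(z)=F_j(x_j+r_jz)$ on $z_n=0$, we obtain for $G=k*Y$
\[ r_j\,\alpha_j(x_j):D^2F_j(x_j)+\beta_*(x_*)\cdot DG(0)=o(1). \]
By (\ref{touch}), $\beta_*(x_*)\cdot DG(0)\ge0$. The function $G$ is bounded and $C^1$ in the closed half-space, and solves $a(x_*):D^2G=0$ inside it. On the boundary $G\le1/\eta(x_*)=G(0)$, and by the Poisson formula this holds everywhere. Hopf's lemma now forces $G\equiv G(0)\ge1$. But
\[ \rho_R*G(0)=k*(\rho_R*Y)(0)=O(R^{\delta-1})\quad\mbox{as }R\to\infty, \]
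because the tangential second derivatives of $\rho_R*Y$ are $O(R^{\delta-1})$. This is a contradiction. \fin

Let $X$ be the Banach space, with the graph norm, of all $y\in C^{1,\delta}(\overline\Omega)\cap C^2(\Omega)$ such that $\cL y\in C^\delta(\overline\Omega)$ and $\cB y\in C^\delta(\Gamma)$. Here $\alpha^{ij}\partial_{ij}y$ is a distribution on $\Gamma$, well defined because $\alpha\in C^1$.

\begin{theorem}\label{wellposed}
Assume (\ref{ass}) and (\ref{c1}). For every $u\in C^\delta(\Gamma)$, problem (\ref{state}) has exactly one solution $y_u$, and $y_u\in X$. The map $u\mapsto y_u$ is continuously differentiable from $C^\delta(\Gamma)$ to $X$. Its derivative in the direction $v$ is the solution $z$ of
\begin{equation}\label{lin}
\lambda z-\cL z=0,\qquad \cB z=\pd{\varphi}{y}(\cdot,y_u,u)z+\pd{\varphi}{u}(\cdot,y_u,u)v .
\end{equation}
\end{theorem}

\pro Let $y_\eps$ be given by Theorem \ref{nondeg} with $\cB_\eps$ in place of $\cB$. By Lemma \ref{comp}, $|y_\eps|_0\le C$. Hence $|\cB_\eps y_\eps|_{0,\delta}\le C(1+|y_\eps|_{0,\delta})$, and Theorem \ref{schauder} with interpolation bounds $|y_\eps|_{1,\delta}$. A subsequence converges in $C^1$ to a solution $y$. It belongs to $X$ and satisfies (\ref{state}) also in the sense of that space.

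For uniqueness, mollify $y|_\Gamma$ by means of charts and a partition of unity. The resulting smooth functions $v_j$ tend to $y$ in $C^{1,\delta/2}(\Gamma)$. For continuous $w$ of compact support, the commutator $\alpha D(\rho_r*w)-\rho_r*(\alpha Dw)$ is bounded by $C\|\alpha\|_{C^1}|w|_0$, and so by density it tends to zero uniformly. This is Friedrichs' lemma. Since $\alpha^{ik}\partial_{ik}y$ is continuous, it follows that $\alpha^{ik}\partial_{ik}v_j\to\alpha^{ik}\partial_{ik}y$ uniformly. Let $z_j\in C^{2,\delta}(\overline\Omega)$ solve $\cL z_j=\cL y$ with $z_j=v_j$ on $\Gamma$. By (\ref{dir}) with exponent $\delta/2$, we have $z_j\to y$ in $C^1(\overline\Omega)$. Hence $\cB z_j\to\cB y$ uniformly, and Lemma \ref{comp} shows that every solution of (\ref{state}) equals $\lim z_j=y$.

The same arguments apply to the linear condition $\cB z=cz+g$ with $c,g\in C^\delta$ and $c\ge0$. They show that $(\lambda-\cL,\cB-c)$ is an isomorphism of $X$ onto $C^\delta(\overline\Omega)\times C^\delta(\Gamma)$. The last two assertions now follow from the implicit function theorem. \fin

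\section{Counterexamples}

We first construct a surface diffusion which carries points near the origin outwards along two disjoint networks of segments, before the diffusion in $\Omega$ can mix them. Safonov's example \cite{saf} for interior equations rests on a related lack of mixing.

For $k\in\mathbb Z$ let $T_k\subset\RR^2$ be the pair of segments
\[ \{|p_1|\le2^{k+1},\ |p_2|=2^k\}\quad(k\mbox{ even}),\qquad \{|p_2|\le2^{k+1},\ |p_1|=2^k\}\quad(k\mbox{ odd}), \]
and let $T=\bigcup_kT_k$. Then $4T=T$. The four end points of $T_k$ are interior points of the segments of $T_{k+1}$. We call them junctions; there are no other intersections. The components of $\RR^2\setminus(T\cup\{0\})$ are the rectangles
\begin{equation}\label{rect}
\{|p_1|<2^{k+1},\ 2^k<\pm p_2<2^{k+2}\}
\end{equation}
for even $k$, and the same with $p_1,p_2$ interchanged for odd $k$. All their corners are junctions. We call a function \emph{periodic} if it is invariant under dilation by $4$. Such functions live on a compact quotient, so periodic partitions of unity are available.

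\begin{lemma}\label{planar}
There is a smooth $h>0$ on $\RR^2\setminus\{0\}$, with $h(4p)=h(p)/16$, which has the following property. For every small $\eps>0$ there are a smooth periodic function $0\le\Phi\le1$ and a smooth periodic matrix field $A\ge0$ on $\RR^2\setminus\{0\}$ such that
\[ \Phi=1\ \mbox{ on }T,\qquad \supp\Phi\subset\{\dist(p,T)\le\eps|p|\}, \]
\[ A:D^2\Phi\ge0\quad\mbox{and}\quad A:D^2h\le-h^2\qquad\mbox{on }\supp\Phi . \]
\end{lemma}

\pro Let $h_k=4^{-k}(21-4^{1-k}s^2)$, where $s=p_1$ for even $k$ and $s=p_2$ for odd $k$. It is positive on $T_k$, and at the ends of $T_k$ we have $h_k=h_{k+1}=5\cdot4^{-k}$. Use the function $h_k+h_{k+1}-5\cdot4^{-k}$ near these junctions, $h_k$ near the points of $T_k$ which are not junctions, and $|p|^{-2}$ away from $T$. Patch them with a periodic partition of unity in which one member equals $1$ near each junction. The resulting $h$ equals $h_k$ on $T_k$. So its second derivative along each segment is negative, and $D^2h$ is negative definite at the junctions.

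Let $\chi$ be smooth, convex and nonincreasing, with $\chi(0)=3$ and $\chi=0$ on $[1,\infty)$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. In a rectangle (\ref{rect}) of index $k$, let $d_1,\ldots,d_4$ be the distances to its sides and put
\[ \psi=\sum_{i=1}^4\chi\big(2^{-k}d_i/\eps\big),\qquad\Phi=\vartheta(\psi). \]
Put $\Phi=1$ on $T$. Then $\Phi=1$ near $T$, so $\Phi$ is smooth, and it has the required support.

The inequalities $A:D^2\Phi\ge0$ and $A:D^2h<0$ are preserved by convex combinations of matrices. It therefore suffices to satisfy them near each $p\in\supp\Phi$, patch periodically, and multiply $A$ by a large constant.

If $p\in T$, take $A=e\otimes e$, with $e$ the direction of a segment through $p$. If $p\notin T$, then $\psi(p)\ge1$. Since $\psi$ is convex and vanishes at the centre of the rectangle, $D\psi\ne0$ near $p$. Take $A=e\otimes e$, where $e$ is a unit field orthogonal to $D\psi$. Then $A:D^2\Phi=\vartheta'(\psi)\,A:D^2\psi\ge0$. Either $p$ is within $2\eps|p|$ of a corner, or only one term of $\psi$ is nonzero near $p$. In the second case $e$ is parallel to a side at distance at most $\eps|p|$. In both cases continuity and scaling give $A:D^2h<0$ when $\eps$ is small. \fin

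\begin{theorem}\label{nonexist}
Let $n\ge4$ and let $\omega$ be a modulus violating (\ref{osgood}). There is $\alpha\in C^\omega$, smooth and positive definite except at one point of $\Gamma$, with the following property. For all $\cL$ and $\beta$ as in (\ref{ass}) there are a constant $c>0$ and $u\in C^\infty(\overline\Omega)$ such that neither of the problems
\begin{eqnarray}
\cL y=y\quad\mbox{in }\Omega,&\quad&\cB y=c(y-u)\quad\mbox{on }\Gamma,\label{p1}\\
\cL y=c(y-u)\quad\mbox{in }\Omega,&\quad&\cB y=c(y-u)\quad\mbox{on }\Gamma\label{p2}
\end{eqnarray}
has a solution.
\end{theorem}

\pro Averaging $\omega(tr)$ over $1\le t\le2$ against a smooth density gives a comparable modulus. So we may assume that $\omega$ is smooth on $(0,\infty)$. Concavity gives $0\le r\omega'\le\omega$. The function $\Theta(r)=\int_0^rds/\omega(s)$ is finite, tends to $0$ with $r$, and satisfies
\begin{equation}\label{theta}
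r^2|\Theta''|\le r\Theta'\le\Theta .
\end{equation}

\emph{The coefficient.} We work in a boundary chart, with two splittings of the tangential variables:
\[ p=(x_1,x_2),\quad q=(x_3,\ldots,x_{n-1});\qquad \tilde p=(x_3,x_1),\quad\tilde q=(x_2,x_4,\ldots,x_{n-1}). \]
Let $T^+=\{p\in T,\ q=0,\ x_n=0\}$, and define $T^-$ in the same way from $\tilde p,\tilde q$. A common point would lie on the $x_1$-axis. But $T^+$ meets this axis at $\pm2^k$ with $k$ odd, and $T^-$ meets it at $\pm2^k$ with $k$ even. So $T^+$ and $T^-$ are disjoint.

Put $\varrho=h(p)^{-1/2}$, which is comparable to $|p|$, and
\[ \cN^+=\{p\in\supp\Phi,\ |q|\le\eps\varrho,\ 0\le x_n\le\eps\varrho\}. \]
Define $\tilde\varrho$ and $\cN^-$ likewise. By periodicity we can fix $\eps$ so small that $\cN^+$ and $\cN^-$ are disjoint. Let $\zeta^\pm$ be smooth periodic cutoff functions on $\RR^n\setminus\{0\}$, equal to $1$ on $\cN^\pm$. We take their supports disjoint, and away from $\{p=0\}$ and $\{\tilde p=0\}$ respectively. Near the origin set
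\[ \alpha=\zeta^+\omega(\varrho)A(p)+\zeta^-\omega(\tilde\varrho)A(\tilde p)+|x|I, \]
where $A(p)$ acts on the variables $p$ and $A(\tilde p)$ on $\tilde p$. Extend $\alpha$ to the rest of $\Gamma$ as a smooth positive definite matrix. We have $|\alpha|+|x||D\alpha|\le C\omega(|x|)$. Since $\omega(r)/r$ is nonincreasing, this implies $\alpha\in C^\omega$.

\emph{A subsolution.} Let $0\le\chi_0\le1$ be smooth, with $\chi_0=0$ on $[0,\frac12]$ and $\chi_0(1)=1$. We shall choose $N\ge2/\eps$, then $N_1$, and then a small $R\le1$ with
\begin{equation}\label{small}
N_1\Theta(R)\le1/6 .
\end{equation}
For $\eta>0$ put $\tau=Nx_n/\varrho$ and
\[ w=\Phi-\eps^{-2}|q|^2h-\eta h-2(1-e^{-\tau})-\chi_0(\varrho/R)-N_1\big(\Theta(R)-\Theta(\varrho)\big) \]
on the compact set $Q=\{x\in\cN^+:\tau\le1,\ \eta h\le1,\ \varrho\le R\}$. All subtracted terms are nonnegative, so $w\le1$. Where $w>0$ we have $\Phi>0$, and all inequalities defining $Q$, other than $x_n\ge0$, are strict. So $Q$ is a neighbourhood in $\overline\Omega$ of each such point.

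Below, $C$ is independent of $N,N_1,R,\eta$. By scaling, (\ref{theta}) and (\ref{small}), we have on $Q$
\[ |D^k(w-2e^{-\tau})|\le C\varrho^{-k}\quad(k=1,2), \]
\[ |D\tau-N\varrho^{-1}e_n|\le C\varrho^{-1},\qquad|D^2\tau|\le CN\varrho^{-2}. \]
Hence $\cL w\ge(N^2/C-CN)\varrho^{-2}$, and we fix $N$ so that
\begin{equation}\label{Lw}
\cL w\ge\varrho^{-2}\quad\mbox{on }Q .
\end{equation}
On $Q\cap\{x_n=0\}$ the same bounds give $\cB w\ge\omega(\varrho)A:D_p^2w-CN/\varrho$. By Lemma \ref{planar} the first three terms of $w$ contribute nonnegative amounts to $A:D_p^2w$. The fourth term vanishes there. As a function of $h$, the quantity $\Theta(\varrho)$ has derivative $-\varrho^3/(2\omega(\varrho))$, which is negative and increasing in $h$. Thus
\[ \omega(\varrho)\,A:D_p^2[\Theta(\varrho)]\ge-\tfrac12\varrho^3A:D^2h\ge\frac1{2\varrho}. \]
We can therefore fix $N_1$, and then $R$, so that on $Q\cap\{x_n=0\}$
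\begin{equation}\label{Bw}
\cB w\ge1/\varrho\quad\mbox{if }\varrho\le R/2,\qquad \cB w\ge-C_R\quad\mbox{if }\varrho\ge R/2,
\end{equation}
with $C_R$ independent of $\eta$. We choose these constants to serve for $\cN^-$ as well.

\emph{The contradiction.} Take $c>\max(1/R,3C_R)$. Take a smooth $u$ with $|u|\le1$, equal to $1$ on $\cN^+\cap\{1/(2c)\le\varrho\le R\}$ and to $-1$ on the corresponding part of $\cN^-$. Suppose that $y$ solves (\ref{p1}) or (\ref{p2}). Lemma \ref{comp} gives $|y|\le1$. We claim that $y\ge\psi:=\frac32w-1$ on $Q$.

Otherwise $y-\psi$ has a negative minimum over $Q$. At that point $w>0$, so it is a local minimum in $\overline\Omega$. There we also have $y<\frac12$, and so
\[ c(y-u)<-c/2\quad\mbox{if }\varrho\ge1/(2c),\qquad c(y-u)\le2c<1/\varrho\quad\mbox{otherwise}. \]
By (\ref{Lw}), $\cL\psi$ exceeds both $y$ and $c(y-u)$. If the point is on $\Gamma$, then $\cB\psi>c(y-u)$ by (\ref{Bw}). This contradicts the definition of a solution and proves the claim.

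Let $\eta\to0$. By (\ref{small}), $y\ge\frac32\cdot\frac56-1=\frac14$ on $T^+\cap\{\varrho\le R/2\}$. The same argument for $-y$ gives $y\le-\frac14$ on $T^-\cap\{\tilde\varrho\le R/2\}$. Both sets accumulate at the origin, so $y$ is not continuous. \fin

Two such networks do not fit in a boundary of dimension less than three. In the remaining dimensions we show instead that uniqueness fails, already for the equation of \cite{luo} with a film of variable thickness.

\begin{theorem}\label{nonunique}
Let $\Omega$ be the unit ball in $\RR^2$ or $\RR^3$, and let $0<\theta<1$. There is a nonnegative $m\in C^\theta(\Gamma)$ for which the problem
\begin{equation}\label{ball}
-\Delta y+y=0\quad\mbox{in }\Omega,\qquad m\Delta_\Gamma y+\partial_\nu y=y+x_n\quad\mbox{on }\Gamma
\end{equation}
has two different solutions.
\end{theorem}

\pro Take a self-similar Cantor set $\mathcal C\subset[\frac14,\frac12]$ of dimension $s\in(0,1-\theta)$. Put $E=\{x\in\Gamma:|x_n|\in\mathcal C\}$ and $m_t=t\dist(\cdot,E)^\theta$. The $r$-neighbourhood of $E$ in $\Gamma$ has measure $O(r^{1-s})$, so $\int_\Gamma m_t^{-1}\le C/t$. The set $E\cap\{x_n>0\}$ carries a probability measure $\mu$ with $\mu(B_r(x))\le Cr^{n-2+s}$. Its Newtonian energy (logarithmic if $n=2$) is finite, so $\mu\in H^{-1/2}(\Gamma)$.

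If $-\Delta y+y=0$ and $v=y|_\Gamma$, put $\cD v=v-\partial_\nu y$. By the Dirichlet principle, $\cD$ multiplies spherical harmonics of degree $k$ by a number between $k+1$ and $k+2$.

Suppose first that $m$ is positive, H\"older continuous and even in $x_n$. The classical solution of (\ref{ball}) is then odd in $x_n$, and $|y|\le1$. Its boundary condition reads $m\Delta_\Gamma v=q$, where $q=\cD v+x_n$. Multiplying by $\Delta_\Gamma v$ gives
\[ \int_\Gamma\frac{q^2}m-\int_\Gamma\cD v\,\Delta_\Gamma v=\int_\Gamma v\,\Delta_\Gamma x_n . \]
Hence, with $C$ independent of $m$,
\begin{equation}\label{energy}
\int_\Gamma\frac{q^2}m+\|v\|^2_{H^{3/2}(\Gamma)}\le C .
\end{equation}
Since $\dim\Gamma\le2$, the space $H^{3/2}(\Gamma)$ embeds compactly in $C(\Gamma)$. So when such coefficients converge uniformly, a subsequence of the solutions converges uniformly on $\overline\Omega$ to a solution of the limit problem. Along it the functions $q$ converge weakly in $H^{1/2}(\Gamma)$.

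Apply this first to $m_t+1/j$, and call the limiting trace $v_t$. By (\ref{energy}) and the Cauchy--Schwarz inequality, $\Delta_\Gamma v_t$ is a measure of total variation at most $Ct^{-1/2}$. As $t\to\infty$, every weak limit of $v_t$ in $H^{3/2}$ is an odd constant, hence zero. Therefore
\[ \langle\mu,\cD v_t+x_n\rangle\to\int x_n\,d\mu\ge\tfrac14 . \]
Fix $t$ for which the left side is positive.

Now use $(m_t-1/i)^++1/j$ instead, and let $j\to\infty$. By (\ref{energy}) the limit of $q$ vanishes on the neighbourhood $\{m_t<1/i\}$ of $E$, so $\mu$ annihilates it. Letting $i\to\infty$ gives a solution for $m=m_t$ whose trace $\tilde v$ satisfies $\langle\mu,\cD\tilde v+x_n\rangle=0$. Thus $\tilde v\ne v_t$. \fin

\section{Main result}

A Feller semigroup is a strongly continuous semigroup of positive contractions on $C(\overline\Omega)$. We say that it \emph{realizes} (\ref{vent}) if, for all $\lambda>0$ and $f\in C(\overline\Omega)$, its resolvent $y=R_\lambda f$ is a solution of
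\begin{equation}\label{res}
\lambda y-\cL y=f\quad\mbox{in }\Omega,\qquad\cB y=\kappa y+\sigma(\lambda y-f)\quad\mbox{on }\Gamma .
\end{equation}
By Lemma \ref{comp} its generator then extends the restriction of $\cL$ to the $C^2$ functions satisfying (\ref{vent}). If the closure of that restriction generates a Feller semigroup, this semigroup realizes (\ref{vent}), by the stability of solutions.

\begin{theorem}\label{main}
Let $\Omega\subset\RR^n$ be a bounded smooth domain and $\omega$ a modulus.
\begin{description}
\item[(i)] Let $n\ge2$ and let $\omega$ satisfy (\ref{osgood}). Under the two standing assumptions of Section 2, if $\alpha\in C^\omega$, then (\ref{state}) has a solution for all $\lambda>0$ and all continuous $f$ and $u$. The solution can be chosen with modulus of continuity $C\exp(-\gamma\int_r^1ds/\omega(s))$, where $\gamma>0$. Moreover, for all smooth $\kappa,\sigma\ge0$ some Feller semigroup realizes (\ref{vent}).
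\item[(ii)] Let $n\ge4$ and let $\omega$ violate (\ref{osgood}). There is $\alpha\in C^\omega$, smooth and positive definite except at one point, such that the following holds for all $\cL$ and $\beta$ as in (\ref{ass}). Problem (\ref{state}) with $\lambda=1$, $f=0$ and $\varphi=c(y-u)$ has no solution for some $c>0$ and some smooth $u$. Moreover, no Feller semigroup realizes the condition $\cB y=\cL y$.
\end{description}
\end{theorem}

\pro (i) Extend $\alpha$ constantly along normals, mollify it to get $\hat\alpha_j$, and put $\alpha_j=P\hat\alpha_jP+P/j$. Approximate the other coefficients, $f$ and $u$ uniformly by smooth functions. The resulting operators $\cL_j,\cB_j$ satisfy (\ref{ass}) and (\ref{mod}) with a common constant, which we again call $\Lambda$. The solutions given by Theorem \ref{nondeg} are uniformly bounded by Lemma \ref{comp}. They are equicontinuous by Theorem \ref{apriori} and (\ref{osgood}). Any uniform limit is a solution with the stated modulus.

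For H\"older continuous $f$ let $R^j_\lambda f$ be the classical solution of (\ref{res}) for $\cL_j,\cB_j$. Lemma \ref{comp} gives $R^j_\lambda\ge0$ and $\lambda R^j_\lambda1\le1$, and uniqueness gives the resolvent identity. So these operators extend to $C(\overline\Omega)$. By Theorem \ref{apriori} and a diagonal argument, a subsequence converges strongly for rational $\lambda>0$. By the resolvent identity it converges for all $\lambda>0$. The limits $R_\lambda$ have the same three properties, and $R_\lambda f$ solves (\ref{res}).

It remains to show that $\lambda R_\lambda f\to f$ as $\lambda\to\infty$, and we may take $f$ smooth. The function $w=\lambda R^j_\lambda f-f$ satisfies
\[ \lambda w-\cL_jw=\cL_jf,\qquad\cB_jw-(\kappa+\lambda\sigma)w=\kappa f-\cB_jf . \]
The right sides are bounded by some $M$ independent of $j$ and $\lambda$. Given $\eps>0$, choose a smooth $\psi$ with $0\le\psi\le\eps$, $\psi=\eps$ on $\Gamma$ and $\partial_\nu\psi=-\Lambda M$. Lemma \ref{comp} gives
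\[ |w|\le\psi+(M+|\cL_j\psi|_0)/\lambda\le\eps+C_\eps/\lambda . \]
This proves the convergence. Hence $R_\lambda$ is the resolvent of a densely defined operator, and the Hille--Yosida theorem gives the semigroup.

(ii) Take $\alpha$, $c$ and $u$ from Theorem \ref{nonexist}. The first assertion is the unsolvability of (\ref{p1}). If a Feller semigroup realized $\cB y=\cL y$, then $R_c(cu)$ would solve (\ref{p2}). \fin

The modulus $r^\theta$ with $0<\theta<1$ violates (\ref{osgood}). So Theorems \ref{wellposed}, \ref{nonunique} and \ref{main} locate the threshold for well-posedness on the H\"older scale in every dimension $n\ge2$. With the other data H\"older continuous, (\ref{state}) is uniquely solvable for every nonnegative $\alpha\in C^1$. In the ball, $C^1$ cannot be replaced by $C^\theta$ for any $\theta<1$.

We can now treat the control problem without any ellipticity of $\alpha$.

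\begin{theorem}
Assume (\ref{ass}) and (\ref{c1}). Let $U\subset C^\delta(\Gamma)$ be convex, and let $\bar u$ be a local solution of (\ref{prob}) in the $C^\delta$ norm. Then there are numbers $\ell_0\ge0$ and $\ell_1$, not both zero, and a finite signed measure $w$ on $\Gamma$, such that
\begin{equation}\label{adj}
\int_\Gamma\Big(\pd{\varphi}{y}z-\cB z\Big)dw=\sum_{i=0}^1\ell_i\Big(\int_\Omega\pd{f_i}{y}z\,dx+\int_\Gamma\pd{g_i}{y}z\,ds\Big)
\end{equation}
for all $z\in X$ with $\cL z=\lambda z$, and
\begin{equation}\label{vi}
\sum_{i=0}^1\ell_i\int_\Gamma\pd{g_i}{u}(u-\bar u)\,ds-\int_\Gamma\pd{\varphi}{u}(u-\bar u)\,dw\ge0
\end{equation}
for all $u\in U$. All derivatives are evaluated at $(y_{\bar u},\bar u)$.
\end{theorem}

\pro By Theorem \ref{wellposed}, $J_0$ and $J_1$ are continuously differentiable. The Fritz John multiplier rule on a convex set gives $\ell_0,\ell_1$ as stated, with $\sum\ell_i\langle J_i'(\bar u),u-\bar u\rangle\ge0$ for $u\in U$. The map $z\mapsto g=(\partial\varphi/\partial y)z-\cB z$ is a bijection from $\{z\in X:\cL z=\lambda z\}$ onto $C^\delta(\Gamma)$, and $|z|_0\le C|g|_0$ by Lemma \ref{comp}. So the right side of (\ref{adj}) is a linear functional of $g$, bounded in the supremum norm, and the Riesz theorem provides $w$. Inserting in (\ref{adj}) the solution of (\ref{lin}) with $v=u-\bar u$ gives (\ref{vi}). \fin

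\section{Remarks}

For Lipschitz $\alpha$, Theorem \ref{apriori} is a H\"older estimate. The following example shows that its exponent can be small, and that the gradient regularity of Section 3 does not extend to this case. Let $0<\delta<1$, and for $\zeta\in\mathbb C^2=\RR^4$ put $Y=|\zeta|^{\delta-2}(|\zeta_1|^2-|\zeta_2|^2)$. From $Y((1+it)\zeta)=(1+t^2)^{\delta/2}Y(\zeta)$ we get $(i\zeta\otimes i\zeta):D^2Y=\delta Y$. Bochner's relation gives $(-\Delta)^{1/2}Y=c|\zeta|^{-1}Y$, where $c>0$ is defined by $(-\Delta)^{1/2}|x|^{\delta-2}=c|x|^{\delta-3}$ in $\RR^8$. So the harmonic extension of $Y$ to $\RR^5_+$ satisfies $\alpha:D^2Y+\partial_\nu Y=0$ off the origin, with the Lipschitz matrix
\[ \alpha=c\,\delta^{-1}|\zeta|^{-1}\,i\zeta\otimes i\zeta . \]
At the origin no $C^2$ function touches it from either side. It is thus a viscosity solution which is no better than $C^\delta$.

For $n=2$ the Osgood condition is not needed for existence. There the chord from $x_1$ to $x_2$ makes an angle $O(r)$ with $\Gamma$, so (\ref{second}) follows by moving one point at a time, without (\ref{mod}). For $n=3$ we have not decided whether (\ref{osgood}) is necessary.

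Finally, Theorem \ref{main}(i) asserts existence only. Uniqueness is proved here under (\ref{c1}). We do not know whether it holds for all Lipschitz $\alpha$, even when $\cL=\Delta$ and $\beta=\nu$.

\end{document}
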